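# A Short Proof of the Eigenvalue Bounds for Inexact Jacobian Constraint Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Bergamaschi, Venturin and Zilli on the spectrum of a symmetric saddle point matrix preconditioned by an inexact constraint preconditioner. The approximate Hessian is assumed symmetric positive definite, and the approximate Jacobian of full row rank. No matrix is factorized: the complex eigenvalues are bounded using the theorem of Pythagoras and the Cauchy–Schwarz inequality. The argument gives the stronger estimate $|\lambda-1|^2\le e_J^2+2e_Qe_J$ for every non-real eigenvalue, where $e_Q$ and $e_J$ are the Hessian and Jacobian errors. A system of order three attains this estimate. It also shows that one of the two multiplicity claims in the original theorem must be understood in terms of generalized eigenvectors, and we prove the claim in that form.

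**Keywords:** interior-point methods, constraint preconditioners, approximate Jacobian, eigenvalue bounds.

## 1 Introduction

This paper deals with the linear systems solved at each step of an interior point method for equality constrained minimization. The coefficient matrix and its inexact constraint preconditioner are

$$
H=\begin{bmatrix} Q & A^T\\ A & 0\end{bmatrix},
\qquad
\tilde P=\begin{bmatrix} D & \tilde A^T\\ \tilde A & 0\end{bmatrix}. \tag{1}
$$

The symmetric matrix $Q\in\mathbb R^{n\times n}$ is the Hessian of the Lagrangian plus the barrier terms, and $A\in\mathbb R^{m\times n}$ is the Jacobian of the constraints. The preconditioner replaces $Q$ by a symmetric positive definite matrix $D$, usually $\operatorname{diag}(Q)$, and $A$ by a matrix $\tilde A$ of full row rank, usually a sparser one.

The case $\tilde A=A$ was analysed by Keller, Gould and Wathen [7], among others. Bergamaschi, Gondzio, Venturin and Zilli [3] proposed approximating the Jacobian in order to reduce fill-in; part of their analysis was corrected in [4]. The theorem considered here is the main result of Bergamaschi, Venturin and Zilli [5, Section 2]. It locates the eigenvalues of $\tilde P^{-1}H$ in terms of the two approximation errors.

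The difficult part concerns the non-real eigenvalues. Following Benzi and Simoncini [2], the proof in [5] takes a Cholesky factorization of the Schur complement and reduces the preconditioner to $\operatorname{diag}(I,-I)$ by congruence. It then computes the four blocks of the transformed error matrix and estimates real and imaginary parts separately. A second theorem, with its own proof, bounds $|\lambda-1|$. The same kind of reduction is used in later work on inexact Schur complements [1, Theorem 2.1].

We avoid this reduction by working with three vectors read off from the eigenvector. One scalar identity serves for both real and non-real eigenvalues, and one further chain of inequalities gives a bound that implies the complex eigenvalue estimates of both theorems in [5].

Section 2 contains the theorem and its proof. Section 2.1 shows that the new bound is attained, and Section 2.2 explains two points in the wording of the theorem. Conclusions are drawn in Section 3.

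## 2 Spectral Analysis

All norms are Euclidean or spectral, and $u^H$ is the conjugate transpose of $u$. With the notation of [5], let $E=A-\tilde A$, $p=\operatorname{rank}(E)$ and $K=D^{-1/2}QD^{-1/2}$. The two errors are

$$
e_Q=\|K-I\|,\qquad e_J=\frac{\|ED^{-1/2}\|}{\tilde\sigma_1}, \tag{2}
$$

where $\tilde\sigma_1>0$ is the smallest singular value of $\tilde AD^{-1/2}$. We write $\tau=\lambda-1=\tau_R+i\tau_I$. The matrix $\tilde P$ is invertible because $D$ and $\tilde AD^{-1}\tilde A^T$ are.

**Theorem 1.** *Let $Q$ be symmetric, $D$ symmetric positive definite and $\tilde A$ of full row rank. Let $\lambda$ be an eigenvalue of $\tilde P^{-1}H$ with eigenvector $(x,y)$.*

1. *If $x=0$, then $|\tau|\le e_J$.*

2. *If $x\ne0$ and $\lambda$ is real, then*
$$\lambda_{\min}(D^{-1}Q)\le\lambda\le\lambda_{\max}(D^{-1}Q).$$
*In particular, $\lambda>0$ when $Q$ is positive definite.*

3. *If $x\neq 0$ and $\lambda$ is not real, then*
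$$|\tau|^2\le e_J^2+2e_Qe_J. \tag{3}$$
*In particular, $|\tau_R|\le e_Q+e_J$ and $|\tau_I|\le e_Q+e_J$.*

*Moreover, for $\lambda=1$ there are $m-p$ linearly independent eigenvectors of the form $(0,y)$, and $m-p$ generalized eigenvectors $(x,y)$ whose components $x$ are linearly independent. The algebraic multiplicity of $\lambda=1$ is therefore at least $2(m-p)$.*

**Proof.** Subtracting $\tilde P$ from both sides of the eigenvalue problem gives

$$
(Q-D)x+E^Ty=\tau(Dx+\tilde A^Ty),\qquad Ex=\tau\tilde Ax. \tag{4}
$$

Set

$$
u=D^{1/2}x,\qquad v=D^{-1/2}\tilde A^Ty,\qquad f=D^{-1/2}E^Ty .
$$

Since $\|v\|\ge\tilde\sigma_1\|y\|$, we have $\|f\|\le e_J\|v\|$. Multiply the first equation of (4) by $D^{-1/2}$. Multiply the second by $y^H$ and conjugate it. The results are

$$
(K-I)u+f=\tau(u+v), \tag{5}
$$

$$
u^Hf=\bar\tau\,u^Hv. \tag{6}
$$

1. $\boxed{u=0}$ Here $y\ne0$, so $v\ne0$. Equation (5) says that $f=\tau v$, and hence $|\tau|\le e_J$.

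2. $\boxed{u\ne0}$ Scale the eigenvector so that $\|u\|=1$. Multiplying (5) by $u^H$ and using (6), we find
$$
u^HKu=\lambda+2i\tau_I\,u^Hv. \tag{7}
$$

   (a) $\boxed{\text{real eigenvalues}}$ By (7), $\lambda=u^HKu$ is a Rayleigh quotient of the symmetric matrix $K$, which is similar to $D^{-1}Q$. This proves statement 2.

   (b) $\boxed{\text{non-real eigenvalues}}$ Let $v_1$ and $v_2$ be the lengths of the components of $v$ parallel and orthogonal to $u$, and define $f_1$ and $f_2$ likewise. The imaginary part of (7) gives $\operatorname{Re}(u^Hv)=-\tfrac12$, so $v_1=|u^Hv|\ge\tfrac12$. Equation (6) and the component of (5) orthogonal to $u$ give, respectively,
$$
f_1=|\tau|v_1,\qquad |\tau|v_2-f_2\le e_Q\le 2e_Qv_1 .
$$
By the theorem of Pythagoras and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
|\tau|^2\|v\|^2-\|f\|^2&=(|\tau|v_2-f_2)(|\tau|v_2+f_2)\\
&\le 2e_Q\,(f_1v_2+v_1f_2)\;\le\;2e_Q\|f\|\,\|v\| .
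\end{aligned} \tag{8}
$$
Since $v\ne0$ and $\|f\|\le e_J\|v\|$, we obtain $|\tau|^2\le e_J^2+2e_Qe_J\le(e_Q+e_J)^2$.

It remains to count the unit eigenvalues. Let $y$ run through a basis of $\ker E^T$, which has dimension $m-p$. Then

$$
H\begin{pmatrix}0\\y\end{pmatrix}=\tilde P\begin{pmatrix}0\\y\end{pmatrix}=\begin{pmatrix}\tilde A^Ty\\0\end{pmatrix}.
$$

Thus the vectors $(0,y)$ are independent right eigenvectors of $\tilde P^{-1}H$ for $\lambda=1$. Since $(\tilde P^{-1}H)^T=H\tilde P^{-1}$ and $\tilde A^T$ is injective, the vectors $(\tilde A^Ty,0)$ are independent left eigenvectors. These annihilate the generalized eigenspaces of all other eigenvalues, so they remain independent as linear forms on the generalized eigenspace of $\lambda=1$. They depend only on $x$, so the components $x$ of the vectors in that space span at least $m-p$ dimensions. $\square$

The scaling, the division into cases, the arguments in cases 1 and 2(a), and the eigenvectors $(0,y)$ are taken from [5]. The relation $\operatorname{Re}(u^Hv)=-\frac12$ expresses the classical fact that $z^H\tilde Pz=0$ when $z$ is an eigenvector for a non-real eigenvalue [6]. This fact is also used in [5], in transformed variables and following [2]. For $p=0$, the multiplicity $2m$ is that of [7]. The step that replaces the factorization is the splitting along $u$ that leads to (8). To our knowledge, this step and the bound (3) are new.

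Combining the three cases gives one disk for the whole spectrum. This covers linear and separable convex quadratic programming, where $D=Q$, and so recovers the corollary in [5].

**Corollary.** *Under the assumptions of Theorem 1, every eigenvalue of $\tilde P^{-1}H$ satisfies*

$$
|\lambda-1|\le\max\Big\{e_Q,\ \sqrt{e_J^2+2e_Qe_J}\Big\}\le e_Q+e_J .
$$

*If $D=Q$, then $|\lambda-1|\le e_J$.*

**Proof.** The eigenvalues of $K$ lie in $[1-e_Q,1+e_Q]$, so statement 2 gives $|\tau|\le e_Q$. Statements 1 and 3 both imply (3). If $D=Q$, then $e_Q=0$. $\square$

### 2.1 Sharpness of the bound on complex eigenvalues

The second theorem of [5] bounds $|\lambda-1|$ for non-real $\lambda$ by $e_Q+\frac{1+\sqrt5}{2}e_J$. This follows from the Corollary. The bound (3) itself is attained, even when $D=\operatorname{diag}(Q)$ and $\tilde A$ is obtained by dropping entries.

**Theorem 2.** *Let $0\le q<1$ and $a>0$, and take*

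$$
Q=\begin{bmatrix}1&q\\q&1\end{bmatrix},\qquad D=I,\qquad
A=\begin{bmatrix}1&-a\end{bmatrix},\qquad \tilde A=\begin{bmatrix}1&0\end{bmatrix}. \tag{9}
$$

*Then $Q$ is positive definite, $e_Q=q$, $e_J=a$, and $\tilde P^{-1}H$ has two non-real eigenvalues for which (3) is an equality.*

**Proof.** The eigenvalues of $Q$ are $1\pm q$, and the values of $e_Q$ and $e_J$ follow from (2). Moreover,

$$
H-\lambda\tilde P=\begin{bmatrix}-\tau&q&-\tau\\ q&-\tau&-a\\ -\tau&-a&0\end{bmatrix} \tag{10}
$$

has determinant $\tau(\tau^2+a^2+2qa)$, which vanishes at $\tau=\pm i\sqrt{a^2+2qa}$. $\square$

### 2.2 Remarks on the statement

Theorem 1 does not need the assumption in [5] that $A$ has full rank. It also makes two points explicit, and both are necessary.

*Multiplicity.* In [5], the second group of $m-p$ unit eigenvalues is listed under eigenvectors with $x\ne0$. This is false for ordinary eigenvectors. Take (9) with $a=0$ and $0<q<1$, so that $m-p=1$. At $\tau=0$, the kernel of (10) is spanned by $(0,0,1)$, so every eigenvector for $\lambda=1$ has $x=0$. The count must therefore refer to generalized eigenvectors, as it does in Theorem 1.

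*Positivity.* The assertion in [5] that the eigenvalues in statement 2 are positive tacitly uses the positive definiteness of $Q$, which holds in interior point methods for convex problems. This hypothesis cannot simply be omitted. For

$$
Q=\begin{bmatrix}1&0&0\\0&1&2\\0&2&1\end{bmatrix},\qquad D=I,\qquad A=\tilde A=\begin{bmatrix}1&0&0\end{bmatrix},
$$

the vector with $x=(0,1,-1)$ and $y=0$ is an eigenvector for $\lambda=-1$.

## 3 Conclusions

For symmetric $Q$, symmetric positive definite $D$ and $\tilde A$ of full row rank, the eigenvalue bounds of Bergamaschi, Venturin and Zilli follow from the two relations (5) and (6), without factorizing the preconditioner. Their two theorems and their corollary are thus obtained from one short argument. That argument also places the non-real eigenvalues in the disk of centre one and radius $\sqrt{e_J^2+2e_Qe_J}$. This radius tends to zero with $e_J$ for fixed $e_Q$, and it is attained for all $0\le e_Q<1$ and $e_J>0$.
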